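\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm}

\title{Quadratic-Residue Tournaments with the Strong $S_k$-Property: \\
       A Short Elementary Proof and Implications for Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\maketitle

\begin{abstract}
A tournament has the strong $S_k$-property if every pattern of wins and
losses against $k$ given players is realized by some further player.
Simon showed that the quadratic-residue tournament of order $p$ has this
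property whenever $p > k^2 2^{2k-2}$, and deduced a logarithmic separation
between the No-Clash and the recursive model of teaching. His proof rests
on Weil's bound for character sums. We prove both results at full strength
without appealing to Weil's theorem or to the theory of curves.
The estimate that is needed follows, in about one page, from counting the
poles of a single Wronskian. The only tools are Euler's criterion, the
geometric series and the Vandermonde determinant.
\end{abstract}

\section{Introduction}

In a tournament with the $S_k$-property, any $k$ players have lost against
a common opponent. Erd\H{o}s~\cite{E1963} showed in 1963 that large random
tournaments are of this kind. In 1971, Graham and Spencer~\cite{GS1971}
gave an explicit example: the quadratic-residue tournament of any prime
order $p \equiv 3 \pmod 4$ with $p > k^2 2^{2k-2}$.
Simon~\cite{Sim2022b} proved that the same condition guarantees the strong
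$S_k$-property, where wins and losses may be prescribed freely. From this
he obtained explicit concept classes of No-Clash teaching dimension $1$
and logarithmic recursive teaching dimension.

The proofs in~\cite{GS1971,Sim2022b} have an easy part and a hard part.
The easy part expresses the number of suitable players by character sums.
The hard part, which is quoted from Burgess~\cite{B1962}, is Weil's
bound~\cite{W1948} for these sums, a consequence of the Riemann hypothesis
for curves over finite fields. The purpose of this paper is to give a short
proof of the whole theorem, hard part included. The idea is as follows.
Let $f$ be a product of $r$ distinct linear factors over $\F_p$.
Apart from the roots of $f$, the rational function
$(f^{(p-1)/2}-1)/(X^p-X)$ has its poles exactly where the value of $f$ is
a non-residue. We put this function into a Wronskian that is visibly
non-zero and whose degree forces it to have many poles. Hence $f$ takes
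many non-residue values.

Elementary approaches to Weil's bound go back to Stepanov~\cite{S1969};
a recent one is due to Kopparty~\cite{K2026}. An estimate of order
$r\sqrt{p}$ with an unspecified constant does not yield the threshold
$k^2 2^{2k-2}$, however. The textbook route to the precise bound
$(r-1)\sqrt{p}$ runs Stepanov's construction over extension fields of
$\F_p$ and then passes through an $L$-function~\cite[Chapter~11]{IK2004}.
Refinements of Stepanov's method that reach, and even improve, the precise
bound over prime fields were found by Korobov~\cite{K1971} for odd degree,
by Mit'kin~\cite{M1973} for even degree, and by Stark~\cite{St1973}.
Proofs by Wronskians on algebraic curves were given by St\"ohr and
Voloch~\cite{SV1986} and by Corvaja and Zannier~\cite{CZ2013}.

The work closest to ours is~\cite{SV1986}: we obtained our Wronskian by
rewriting the St\"ohr--Voloch determinant for the curve $y^2=f(x)$.
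Our contribution is this pole-counting form and the short analysis it
permits. It needs no curves, linear series or Frobenius orders, and no
extension fields or $L$-functions. There is no linear system to solve for
an auxiliary polynomial, odd and even degrees are treated together, and
the non-vanishing, usually the delicate point, is read off from a
Vandermonde determinant. The deductions that follow the character sum
estimate are condensed versions of known arguments.

\medskip
Section~\ref{sec:definitions} collects the definitions and three rules for
Wronskians. Section~\ref{sec:poles} contains the pole count.
The strong $S_k$-property is derived in Section~\ref{sec:sk}, and the
separation of the two teaching models in Section~\ref{sec:teaching}.
None of the proofs relies on a cited result.

\section{Tournaments, Teaching Models and Wronskians}
\label{sec:definitions}

Throughout, $p$ is an odd prime, $m=(p-1)/2$, and logarithms are to
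base~$2$. We write $\chi:\F_p \to \{-1,0,1\}$ for the Legendre symbol.
Euler's criterion states that $\chi(x)=x^m$ in $\F_p$.

\subsection{Tournaments}

A \emph{tournament} $G=(V,E)$ is a loopless directed graph with exactly one
edge between any two distinct vertices. Its \emph{order} is $|V|$.
We say that $x$ \emph{beats} $y$ if $(x,y)\in E$.

\begin{definition}[Strong $S_k$-Property]
A tournament has the \emph{strong $S_k$-property} if, for all distinct
vertices $a_1,\ldots,a_k$ and all $b_1,\ldots,b_k\in\{\pm1\}$, some vertex
$x\notin\{a_1,\ldots,a_k\}$ beats each $a_j$ with $b_j=+1$ and is beaten by
each $a_j$ with $b_j=-1$.
\end{definition}

\noindent
Such tournaments are also called $k$-existentially closed~\cite{BC2006}.

\subsection{Teaching Models}

The following notions are not needed before Section~\ref{sec:teaching}.
A \emph{concept class} $\cC$ over a finite domain $\cX$ is a family of
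subsets of $\cX$, called \emph{concepts}.

\begin{definition}[Teaching Models~\cite{GK1995,ZLHZ2011,KSZ2019}]
\leavevmode
\begin{enumerate}
\item
A set $D\subseteq\cX$ is a \emph{teaching set} for $C\in\cC$ if no other
concept in $\cC$ agrees with $C$ on $D$. The least size of a teaching set
for any concept in $\cC$ is denoted by $\TD_{min}(\cC)$.
\item
The \emph{No-Clash teaching dimension} $\NCTD(\cC)$ is the least $t$ for
which one can choose sets $T(C)\subseteq\cX$ of size at most $t$ so that no
two distinct concepts $C,C'\in\cC$ agree on $T(C)\cup T(C')$.
\item
Delete from $\cC$ all concepts with a teaching set of size
$\TD_{min}(\cC)$, and repeat this with the remaining class until it is
empty. The \emph{recursive teaching dimension} $\RTD(\cC)$ is the largest
value of $\TD_{min}$ that occurs. In particular,
$\RTD(\cC)\ge\TD_{min}(\cC)$.
\end{enumerate}
\end{definition}

\subsection{Wronskians}

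The \emph{degree} of a rational function $\varphi=P/Q\in\F_p(X)$ is
$\deg P-\deg Q$. Its \emph{order} $\ord_a\varphi$ at $a\in\F_p$ is the
exponent of $X-a$ in $\varphi$, which is negative at a pole.
The \emph{Wronskian} of $\varphi_1,\ldots,\varphi_M\in\F_p(X)$ is the
determinant of formal derivatives
\[
W = W(\varphi_1,\ldots,\varphi_M)
  = \det\bigl(\varphi_j^{(i)}\bigr)_{0\le i<M,\ 1\le j\le M} \enspace .
\]
We use three standard rules.
\begin{description}
\item[(W1)]
\emph{Adding $c\varphi_l$ to $\varphi_j$, where $l\ne j$ and
$c\in\F_p(X^p)$, does not change $W$.}
Since $c'=0$, this is a column operation.
\item[(W2)]
$\deg W\le\sum_j\deg\varphi_j-\binom{M}{2}$.
Indeed, each differentiation lowers the degree by at least $1$, so every
term of the determinant obeys this bound.
\item[(W3)]
\emph{If the orders $e_j=\ord_a\varphi_j$ are distinct modulo $p$, then
$W\ne0$ and $\ord_aW=\sum_je_j-\binom{M}{2}$.}
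Indeed, if $\varphi_j=c_j(X-a)^{e_j}+\cdots$, then
$\varphi_j^{(i)}=c_j\,e_j(e_j-1)\cdots(e_j-i+1)(X-a)^{e_j-i}+\cdots$.
So $W$ has no term of smaller order than claimed, and the coefficient at
that order is, by Vandermonde's formula,
$\prod_jc_j\cdot\prod_{j<l}(e_l-e_j)\ne0$.
\end{description}

\section{Character Sums and the Poles of a Wronskian} \label{sec:poles}

We now prove the case of Weil's bound that is taken for granted
in~\cite{GS1971,Sim2022b}.

\begin{lemma} \label{lem:sum}
Let $f=(X-a_1)\cdots(X-a_r)$, where $r\ge1$ and $a_1,\ldots,a_r\in\F_p$ are
distinct. Then
\[
\Bigl|\sum_{x\in\F_p}\chi(f(x))\Bigr|\le(r-1)\sqrt{p} \enspace .
\]
\end{lemma}

\begin{proof}
The sum is $0$ if $r=1$, and the bound is trivial if $r-1\ge\sqrt p$.
In the remaining case, $d=\lceil r/2\rceil\le r-1<\sqrt p$.
Let $u\ge0$ be the largest integer with $2u+d\le\sqrt p$, and put
\[
v=u+d,\qquad M=u+v+1,\qquad
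B=(u+1)(v+1)=\binom{M}{2}-\binom{u}{2}-\binom{v}{2}+1 \enspace .
\]
Then $|M-\sqrt p|\le1$. Also $u<v\le m$, because $v\le\sqrt p<m+1$.

Fix $\varepsilon\in\{\pm1\}$ and let
$N=\{x\in\F_p:\varepsilon\chi(f(x))=-1\}$. Since
$\varepsilon\sum_x\chi(f(x))=p-r-2|N|$, our task is to show that
\begin{equation} \label{eq:goal}
2|N|\ge p-r-(r-1)\sqrt p \enspace .
\end{equation}
Define
\[
g=\varepsilon f^m,\qquad h=\frac{g-1}{X^p-X},\qquad
W=W\bigl(h,\ \ 1,X,\ldots,X^{u-1},\ \ g,Xg,\ldots,X^{v-1}g\bigr) \enspace .
\]
This is a Wronskian of $M$ functions; the middle block is empty if $u=0$.
By Euler's criterion, the denominator of $h$ in lowest terms is $fQ$, where
$Q=\prod_{x\in N}(X-x)$.

\smallskip\noindent
\emph{The order of $W$ at a root $a$ of $f$.}
By (W1), we may replace each $X^i$ by $(X-a)^i$ in both blocks.
The $M$ functions then have the orders
\[
-1,\qquad 0,1,\ldots,u-1,\qquad m,m+1,\ldots,m+v-1
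\]
at $a$. These are distinct integers between $-1$ and $p-2$, so (W3) gives
\begin{equation} \label{eq:order}
W\ne0\qquad\text{and}\qquad\ord_aW=mv-B \enspace .
\end{equation}

\smallskip\noindent
\emph{The degree of $W$.}
For every $n\ge0$, the geometric series with ratio $X^{1-p}=X^{-2m}$ gives
\[
\frac{1}{X^p-X}=\sum_{i=0}^{n-1}X^{-p(i+1)}\,X^i+\frac{X^{-2mn}}{X^p-X}
\enspace .
\]
Apply this to $g/(X^p-X)$ with $n=v$, and to $1/(X^p-X)$ with $n=u$.
By (W1), the two resulting sums can be dropped, so $h$ may be replaced
in $W$ by
\[
\frac{X^{-2mv}g-X^{-2mu}}{X^p-X} \enspace .
\]
As $\deg g=rm\le2m(v-u)$, this function has degree at most
$-2mu-p=-(p-1)(u+1)-1$. Now (W2) gives
\begin{equation} \label{eq:degree}
\deg W\le rmv-(p-1)(u+1)-B \enspace .
\end{equation}

\smallskip\noindent
\emph{Counting the poles.}
In the determinant that defines $W$, the first column consists of
$h,h',\ldots,h^{(M-1)}$, and all other entries are polynomials.
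Thus the denominator of $W$ divides $(fQ)^M$. By~(\ref{eq:order}),
$Q^Mf^{B-mv}\,W$ is therefore a non-zero polynomial. Its degree is
non-negative, so~(\ref{eq:degree}) yields
\[
M|N|\ge(p-1)(u+1)-(r-1)B \enspace .
\]
Insert $2(u+1)=M+1-d\ge M-\frac{r-1}{2}$ and $4B=(M+1)^2-d^2\le M^2+2M$.
The result is
\[
2|N|\ge p-r-(r-1)\,\frac{M^2+p-1}{2M} \enspace .
\]
The last fraction is at most $\sqrt p$ because $(M-\sqrt p)^2\le1$.
This proves~(\ref{eq:goal}).
\end{proof}

\section{QR-Tournaments with the Strong $S_k$-Property} \label{sec:sk}

From now on, $p\equiv3\pmod4$. Then $\chi(-1)=-1$, so the following rule
orients every pair of vertices in exactly one way.

\begin{definition}[QR-Tournament]
The \emph{quadratic-residue tournament} $G_p$ has the vertex set $\F_p$,
and $x$ beats $y$ if and only if $\chi(x-y)=1$.
\end{definition}

The main theorem follows from Lemma~\ref{lem:sum} by the product expansion
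of Graham and Spencer~\cite{GS1971}, used with signs as
in~\cite{BT1981,Sim2022b}.

\begin{theorem}[{\cite[Theorem~4.3]{Sim2022b}}] \label{th:main}
If $k\ge1$ and $p>k^22^{2k-2}$, then $G_p$ has the strong $S_k$-property.
\end{theorem}

\begin{proof}
Put $K=k2^{k-1}$, so that $K<\sqrt p$. Given distinct
$a_1,\ldots,a_k\in\F_p$ and signs $b_1,\ldots,b_k$, let $n$ be the number of
$x\in\F_p$ with $\chi(x-a_j)=b_j$ for all $j$. We have to show that $n>0$.
The product $\prod_j(1+b_j\chi(x-a_j))$ equals $2^k$ at these $n$ points,
is at most $2^{k-1}$ at each of $a_1,\ldots,a_k$, and vanishes elsewhere.
We sum it over $x$, multiply out, and apply Lemma~\ref{lem:sum} to
$\prod_{j\in J}(X-a_j)$ for each non-empty $J\subseteq\{1,\ldots,k\}$.
Since $\sum_J|J|=K$, we get
\[
2^kn+K\ \ge\ p-\sum_{J\ne\emptyset}(|J|-1)\sqrt p
\ =\ (p-K\sqrt p)+(2^k-1)\sqrt p\ >\ \sqrt p\ >\ K \enspace .
\]
Hence $n>0$.
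\end{proof}

\section{Implications for Teaching} \label{sec:teaching}

A tournament $G=(V,E)$ induces the concept class
$\cC(G)=\{C_x:x\in V\}$ over $V$, where $C_x$ is the set of vertices beaten
by $x$. If $x$ beats $y$, then $y\in C_x\setminus C_y$. So distinct
vertices give distinct concepts, and the choice $T(C_x)=\{x\}$ shows the
following.

\begin{remark}[\cite{Sim2022a}]
Every tournament $G$ satisfies $\NCTD(\cC(G))\le1$.
\end{remark}

The lower bound for the recursive model is Theorem~5.5 of~\cite{Sim2022b}.
We follow the deduction given there, whose arithmetic leaves room to omit
an additive term $-1$ from the original statement.

\begin{theorem} \label{th:teaching}
For every prime $p\equiv3\pmod4$,
\[
\RTD(\cC(G_p))\ge\TD_{min}(\cC(G_p))>\frac12\log p-\log\log p \enspace .
\]
\end{theorem}

\begin{proof}
Let $C\in\cC(G_p)$, and let $D\subseteq\F_p$ have size at most
$\frac12\log p-\log\log p$. Put $k=|D|+1$. Then
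$2^{k-1}\le\sqrt p/\log p$. Since $\sqrt p\log p>2$, it follows that
$2^k<p$, that is, $k<\log p$. Multiplying, we get $k2^{k-1}<\sqrt p$, so
$G_p$ has the strong $S_k$-property by Theorem~\ref{th:main}.

Choose a vertex $a\notin D$. Prescribe wins against $D\cap C$, losses
against $D\setminus C$, and either outcome against $a$. This produces two
distinct concepts that agree with $C$ on $D$. At least one of them differs
from $C$, so $D$ is not a teaching set for $C$.
\end{proof}

\end{document}
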